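# A SHORT PROOF OF THE LEVELLING THEOREMS FOR QUADRATIC 0, 1 PROGRAMS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Assad and Xu that, for quadratic 0, 1 programs whose feasible vectors all have the same number of ones, the Levelling algorithm improves its lower bounds monotonically. The proof consists of applying an order-preserving map to one inequality. The same inequality yields their optimality criterion.

integer quadratic programming * lower bounding techniques * order-preserving maps

## 1. Introduction

Let $A=(a_{ij})$ be a real $m\times m$ matrix and $S$ a nonempty subset of $\{0,1\}^m$. We are concerned with the program

$$\text{(QP):}\quad \text{Min}\ \{z(x)=x^TAx \mid x\in S\}$$

under the following conditions.

**Assumption 1.** Every $x\in S$ has exactly $K\ge 1$ components equal to one.

**Assumption 2.** Each set $S_i=\{x\in S\mid x_i=1\}$ is nonempty.

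The second condition costs nothing, since a variable that vanishes throughout $S$ can be deleted.

Assad and Xu [1] introduced a family of lower bounds for (QP) and a procedure for improving them, the Levelling algorithm. They proved an optimality criterion and a monotonicity theorem, restated below as Theorems 1 and 2. For the first they expand each subproblem in the difference of two parameter vectors, then sum the resulting estimates so that the error terms cancel. For the second they derive a recursion for the cost coefficients and an identity between successive objectives, which they evaluate at the old and the new minimizers. These are the only proofs we have seen. The later account in [7] describes the method without proof, and we have not had access to [2] or [8].

Our proof compares two parameter vectors by the costs they assign to the members of $S$. The update of the algorithm preserves this relation, and both theorems follow in a few lines. The device of applying a monotone map to bounds on its own increment is classical. It underlies Odoni's bounds for Markov decision processes [5] and the Collatz–Wielandt theory of Gaubert and Gunawardena [3]. With the componentwise order used there, it controls the smallest and largest subproblem values. Our change of order makes it control the lower bound itself.

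Sections 2 and 3 contain the complete proofs of both theorems and use no outside result. Section 4 and the appendix add a supplement on convergence.

## 2. Development of the basic inequality

We write $ux=\sum_j u_jx_j$. A scalar that is added to or compared with a vector acts on every component. For $u\in\mathbb R^m$, the subproblem values and the bound of [1] are

$$f_i(u)=\text{Min}\Big\{a_{ii}-(K-1)u_i+\sum_{j\ne i}(a_{ij}+u_j)x_j \,\Big|\, x\in S_i\Big\},\tag{1}$$

$$PB(u)=\text{Min}\{f(u)x\mid x\in S\}.\tag{2}$$

Since $x_i=1$ on $S_i$, the minimand in (1) equals $(Ax)_i+ux-Ku_i$. Hence $f(u)x\le z(x)$ on $S$, so $PB(u)$ is a lower bound for (QP). Put $PB^*=\sup_u PB(u)$. Let $\underline f(u)$ and $\bar f(u)$ be the least and greatest components of $f(u)$, and let $\phi(u)=\bar f(u)-\underline f(u)$. Assumption 1 gives

$$K\underline f(u)\le PB(u).\tag{3}$$

Define $T(u)=u+f(u)/K$. The term $-Ku_i$ now drops out, leaving

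$$K\,T_i(u)=\text{Min}\{(Ax)_i+ux\mid x\in S_i\}.\tag{4}$$

Thus $T$ depends on $u$ only through the numbers $ux$ with $x\in S$. Accordingly, write

$$u\preceq v\quad\text{if}\quad ux\le vx\ \text{ for all } x\in S.$$

This relation is transitive, and it is implied by the componentwise inequality $u\le v$.

**Lemma 1.** *If $u\preceq v$, then $T(u)\le T(v)$. Also, $T(u+c)=T(u)+c$ for every scalar $c$.*

**Proof.** In (4), replacing $u$ by $v$ lowers none of the numbers being minimized, while replacing $u$ by $u+c$ adds $Kc$ to each. □

Our basic inequality is

$$u+\frac{PB(u)}{K^2}\ \preceq\ T(u)\ \le\ u+\frac{\bar f(u)}{K}.\tag{5}$$

It only restates the definitions. The left half says that $PB(u)\le f(u)x$ for all $x\in S$, and the right half says that $f(u)\le\bar f(u)$.

**Theorem 1** (Assad and Xu). *Under Assumptions 1 and 2, all $u,\hat u\in\mathbb R^m$ satisfy*

$$PB(u)\le PB(\hat u)+K\phi(\hat u).$$

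Taking the supremum over $u$ gives the optimality criterion.

**Corollary.** *If $\phi(\hat u)\le\epsilon/K$, then $PB(\hat u)\ge PB^*-\epsilon$. In particular, $\hat u$ maximizes $PB$ when $\phi(\hat u)=0$.*

**Proof of Theorem 1.** Let $c$ be the least scalar with $u\preceq\hat u+c$. It exists because $S$ is finite and nonempty. By (5) and Lemma 1,

$$u+\frac{PB(u)}{K^2}\ \preceq\ T(u)\ \le\ T(\hat u)+c\ \le\ \hat u+c+\frac{\bar f(\hat u)}{K}.$$

The minimality of $c$ forces $PB(u)\le K\bar f(\hat u)$. By (3), this is at most $PB(\hat u)+K\phi(\hat u)$. □

## 3. The Levelling algorithm

Given a tolerance $\delta$, the algorithm of [1] takes the following form.

*Step 0.* Start from $u^0=0$ and $t=0$.

*Step 1.* Evaluate $f(u^t)$ and $PB(u^t)$. Stop if $\phi(u^t)\le\delta$.

*Step 2.* Set $u^{t+1}=u^t+f(u^t)/K=T(u^t)$, increase $t$ by one, and go to Step 1.

We disregard the stopping test, so that $u^t$ is defined for all $t\ge0$. A superscript $t$ on $f$, $\underline f$, $\bar f$, $\phi$ or $PB$ denotes evaluation at $u^t$.

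**Theorem 2** (Assad and Xu). *Under Assumptions 1 and 2, $PB^t\le PB^{t+1}$ and $\phi^{t+1}\le\phi^t$ for all $t\ge 0$.*

**Proof.** Take $u=u^t$ in (5) and apply $T$ to all three members. Lemma 1 gives

$$u^{t+1}+\frac{PB^t}{K^2}\ \le\ u^{t+2}\ \le\ u^{t+1}+\frac{\bar f^t}{K},$$

that is, $PB^t/K\le f^{t+1}\le\bar f^t$. Together with (3), this reads

$$K\underline f^t\le PB^t\le K\underline f^{t+1}\le PB^{t+1},\qquad \bar f^{t+1}\le\bar f^t,\tag{6}$$

which contains both assertions. □

The intermediate bounds $PB(u)\le K\bar f(\hat u)$ and $PB^t/K\le f^{t+1}\le\bar f^t$ also occur in [1], as does the number $Kc$, there called $D$. What has changed is their derivation: one lemma replaces the two separate computations.

## 4. Convergence and application to the QAP

The question of convergence was left open in [1]. Formula (4) identifies the algorithm as value iteration for a Markov decision process. In state $i$ one chooses $x\in S_i$, pays $(Ax)_i/K$, and moves to state $j$ with probability $x_j/K$. Every action stays at $i$ with probability $1/K$, so the process is aperiodic.

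Call $i$ and $j$ *linked* if $x_i=x_j=1$ for some $x\in S$. Call $S$ *connected* if the links form a connected graph on $\{1,\dots,m\}$.

**Theorem 3.** *Under Assumptions 1 and 2, $PB^t\to PB^*$. If $S$ is also connected, then $\phi^t\to0$, so the algorithm stops for every $\delta>0$.*

We claim no priority for this result. The convergence of aperiodic value iteration is classical [6], and [7] asserts convergence for the spanning tree version of the algorithm in [2]. A direct proof is given in the appendix.

In the Quadratic Assignment Problem (QAP), $S$ is the set of $n\times n$ permutation matrices and $K=n$. Two distinct cells are linked exactly when they share neither a row nor a column. For $n\ge3$, any two cells are both linked to a third, so $S$ is connected and $\phi^t\to0$.

The case $n=2$ shows that connectedness cannot be dropped from the second assertion. Here $S=\{x,y\}$, and each cell belongs to just one of the two assignments. Hence $f(u)x=z(x)$ and $f(u)y=z(y)$, and so $\phi(u)\ge|z(x)-z(y)|/2$ for every $u$.

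## 5. Conclusions

Both theorems of [1] follow from the fact that the update $T$ carries the relation $\preceq$ into the componentwise order. Applying $T$ to (5) gives monotonicity, and comparing (5) at two points gives the optimality criterion. Neither argument depends on the starting vector or on how the subproblems are solved.

## Appendix

This appendix proves Theorem 3. It adapts two known ideas: the boundedness of sub-eigenspaces [3], and the backward tracing of increments used for averaged iterations [4]. Suppose first that $S$ is connected.

(i) *The differences $u_i^t-u_j^t$ are bounded.* Fix $x\in S$. For each $i$ with $x_i=1$, (1) and (6) give

$$u^tx-Ku_i^t\ \ge\ f_i^t-(Ax)_i\ \ge\ \underline f^0-(Ax)_i.$$

The $K$ numbers on the left are bounded below uniformly in $t$, and they sum to zero. They are therefore bounded. This proves the claim for linked indices, and connectedness extends it to all pairs.

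(ii) *Consecutive vectors $f^t$ satisfy*

$$(K-1)\underline f^t\ \le\ Kf^{t+1}-f^t\ \le\ (K-1)\bar f^t.\tag{7}$$

Indeed, let $R(u)=f(u)+(K-1)u$. By (1), $R$ preserves the componentwise order and $R(u+c)=R(u)+(K-1)c$. Apply $R$ to

$$u^t+\underline f^t/K\le u^{t+1}\le u^t+\bar f^t/K,$$

and use $R(u^{t+1})-R(u^t)=f^{t+1}-f^t/K$.

(iii) *The gap $\phi^t$ tends to zero.* By (6), $\underline f^t$ increases to a limit $\alpha$ and $\bar f^t$ decreases to a limit $\beta\ge\alpha$. Choose indices $i(t)$ and $j(t)$ at which $f^t$ is least and greatest, respectively. By (7), for all $i$ and $r$,

$$\underline f^r\le f_i^r\le Kf_i^{r+1}-(K-1)\underline f^r.$$

Induction on $s$, with $r=t-s$, shows that $f^{t-s}_{i(t)}\to\alpha$ as $t\to\infty$ for each fixed $s\ge0$. The other half of (7) gives $f^{t-s}_{j(t)}\to\beta$ in the same way.

For fixed $N$, the change in $u_{j(t)}-u_{i(t)}$ from iteration $t-N$ to iteration $t$ is therefore

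$$\frac1K\sum_{s=1}^N\big(f^{t-s}_{j(t)}-f^{t-s}_{i(t)}\big)\ \longrightarrow\ \frac{N(\beta-\alpha)}{K}.$$

By (i), this change has a bound independent of $t$ and $N$. Hence $\alpha=\beta$, that is, $\phi^t\to0$. The corollary now gives $PB^t\to PB^*$.

For general $S$, each $x\in S$ is supported in a single component $C$ of the link graph. For $i\in C$, the value $f_i(u)$ depends only on the coordinates of $u$ in $C$. The algorithm thus runs independently on each component, which is a connected instance with its own bound $PB_C$, and $PB(u)=\text{Min}_C\,PB_C(u)$. It follows that

$$PB^t\to\text{Min}_C\,PB_C^*\ge PB^*.$$

Since $PB^t\le PB^*$ for all $t$, the limit is $PB^*$. □
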